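# Exact convergence conditions for the DOS-like iteration with diagonal half steps on symmetrizable absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seifollahzadeh and Ebadi [Filomat 38:6 (2024) 2001–2013] proved that the nonlinear DOS-like iteration solves $Ax-|x|=b$ when $A$ is diagonally dominant or an H-matrix, $0\le w_1\le 1$, $0<w_2\le1$, and a further norm inequality holds. We first weaken these hypotheses. We then obtain a necessary and sufficient condition when both half steps use a diagonal matrix $D$ and $D^{-1}A$ is diagonally similar to a symmetric matrix. Suppose that $1-w_1$ and $w_2$ have opposite signs, or that their ratio lies in $[\sqrt2-1,\sqrt2+1]$. Then the iteration converges globally and linearly for every $b$ if and only if the equation is uniquely solvable for every $b$ and two explicit linear iterations converge. For indefinite problems of this kind we determine the whole convergence domain, the exact worst-case asymptotic factor and optimal parameters. For arbitrary $A$, a variant with two triangular half steps and a sufficiently small step length converges whenever the equation is uniquely solvable for every $b$.

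*2020 Mathematics Subject Classification.* 65F10; 65H10; 90C33.

*Keywords.* Absolute value equation, Diagonal and off-diagonal splitting, Convergence domain, Indefinite matrix, Optimal parameters.

## 1. Introduction

Splitting iterations are popular for large systems because each step needs only sparse products and diagonal or triangular solves. For linear systems one spectral radius decides their convergence. For nonsmooth systems one usually has only sufficient conditions. An important example is the absolute value equation (AVE) $Ax-|x|=b$, together with its generalization [1]

$$F(x):=Ax-B|x|-b=0,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1}$$

These equations contain the linear complementarity problem [2]; see [3] for a survey.

The usual convergence theorems for stationary methods rest on a norm bound, on dominance or on definiteness. Rohn et al. [4] treated the Picard iteration under $\rho(|A^{-1}B|)<1$. Luo et al. [5] proved convergence of a Gauss–Seidel method when $a_{ii}>|b_{ii}|$ and $\langle A\rangle-|B|$ is a nonsingular M-matrix, and further comparison conditions appear in [6]. The coordinate descent method of [7] needs $A-I$ symmetric positive definite. The method of Wang and Xia [8] needs $A+A^T-2I$ positive semidefinite. Newton-type methods with a line search, such as Tang's [9], converge under unique solvability for all $b$, but they solve a changing linear system at each step.

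Dehghan et al. [10] introduced the diagonal and off-diagonal splitting (DOS) iteration for linear systems, and Seifollahzadeh and Ebadi [11] extended it to the AVE. Write $A=D+\mathfrak L+\mathfrak U$, with $D$ diagonal and nonsingular and $\mathfrak L$ strictly lower triangular. With $\tau=1-w_1$ and $\omega=w_2$, their DOS-like iteration reads

$$D\big(x^{(k+\frac12)}-x^{(k)}\big)=-\tau F(x^{(k)}),\qquad (D+\omega\mathfrak L)\big(x^{(k+1)}-x^{(k+\frac12)}\big)=-\omega F(x^{(k+\frac12)}). \tag{2}$$

Their main result [11, Theorems 3.3 and 3.4] assumes that $A$ is diagonally dominant, possibly after column scaling, that $0\le w_1\le1$ and $0<w_2\le1$, and that

$$\varrho<\sqrt{2-\Theta}-1. \tag{3}$$

Here $\varrho=\max\{\|D^{-1}\|_\infty,\|(D+\omega\mathfrak L)^{-1}\|_\infty\}$, and $\Theta$ is the infinity norm of the linear DOS iteration matrix. Condition (3) excludes even $A=2I$. The theoretical choice of parameters is left open in [11].

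We improve this result in three ways.

- Theorem 3.1 contains the convergence results of [11] under a weaker hypothesis. Its proof is a routine comparison argument.
- Theorem 3.2 is the main result. It assumes that $\mathfrak L=0$, that $B$ is diagonal and that $D^{-1}A$ is diagonally similar to a symmetric matrix. If $\tau\omega\le0$ or $\sqrt2-1\le\tau/\omega\le\sqrt2+1$, then the spectra of two matrices decide global linear convergence. If $\tau\omega<0$, they also give the exact worst-case asymptotic factor. For indefinite problems this settles all real parameters and gives optimal ones (Corollary 3.6).
- Theorem 3.7 covers every $A$ and every diagonal $B$ for which (1) is uniquely solvable for all $b$. It uses a triangular first half step and an explicit bound on the step length.

We know of no earlier exact criterion for (2). Several ingredients come from other settings. Steps of both signs are classical for indefinite linear systems [12]. Shugart and Altschuler [13] used them for min–max problems; their guarantees for nonlinear gradients concern a randomized schedule and convex–concave functions. Our descent identities are those of the difference-of-convex algorithm [14], which is analysed with weakly convex terms in [15]. The continuation argument in Lemma 3.3 follows an idea from robust control [16]. Lemma 3.4 adapts the two-step argument of Altschuler and Parrilo [17], where the constant $1+\sqrt2$ already appears.

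Section 2 collects notation and lemmas. Section 3 contains the convergence analysis, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\mathbf 1$ for the vector of ones. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. Absolute values and the relation $\le$ are entrywise, and $X\succ0$ means that $X$ is symmetric positive definite.

Let $\mathcal S$ be the set of diagonal matrices with entries in $[-1,1]$, and put $H_S=A-BS$. For all $x,y$,

$$F(x)-F(y)=H_S(x-y)\quad\text{for some }S\in\mathcal S. \tag{4}$$

We call the pair $(A,B)$ *regular* if (1) has exactly one solution for every $b$. The following characterization is known; see [3].

**Lemma 2.1.** *The following are equivalent: (a) $(A,B)$ is regular; (b) $F$ is injective; (c) $H_S$ is nonsingular for every $S\in\mathcal S$.*

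*Proof.* Clearly (a) implies (b). Assume (b) and let $H_Sv=0$. The function $t\mapsto|t+v_i|-|t|$ takes every value in $[-|v_i|,|v_i|]$, so some $x$ satisfies $|x+v|-|x|=Sv$. Then $F(x+v)=F(x)$, and hence $v=0$.

Under (c), compactness of $\mathcal S$ and (4) give $\|F(x)-F(y)\|\ge c\|x-y\|$ with $c>0$. So $F$ is injective and has closed range. The range is open by invariance of domain, and (a) follows. □

For a continuously differentiable $g$, put

$$\delta_g(u,v)=g(u)-g(v)-\nabla g(v)^T(u-v).$$

Write $g\in\mathcal C(\alpha,\beta)$ if $g-\frac\alpha2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-g$ are convex. This holds if each difference $\nabla g(u)-\nabla g(v)$ equals $X(u-v)$ for a symmetric $X$ with spectrum in $[\alpha,\beta]$. For $\beta>0$ and $g\in\mathcal C(0,\beta)$ one has [18, Theorem 2.1.5]

$$\frac1{2\beta}\|\nabla g(u)-\nabla g(v)\|^2\le\delta_g(u,v)\le\frac\beta2\|u-v\|^2. \tag{5}$$

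**Lemma 2.2** (cf. [15]). *If $g\in\mathcal C(\alpha,\beta)$ with $\alpha\le0<\alpha+\beta$, then*

$$2(\alpha+\beta)\,\delta_g(u,v)\ge\|\nabla g(u)-\nabla g(v)\|^2+\alpha\beta\|u-v\|^2.$$

*Proof.* Put $a=u-v$, $a'=\nabla g(u)-\nabla g(v)$ and $e=a'-\alpha a$. Apply (5) to $g-\frac\alpha2\|\cdot\|^2$ at $(u,v)$ and at $(v,u)$. This gives

$$\delta_g(u,v)\ge\frac\alpha2\|a\|^2+\frac{\|e\|^2}{2(\beta-\alpha)},\qquad e^Ta\ge\frac{\|e\|^2}{\beta-\alpha}.$$

Since $\alpha\le0$, the second inequality yields

$$\|a'\|^2=\|e+\alpha a\|^2\le\frac{\alpha+\beta}{\beta-\alpha}\|e\|^2+\alpha^2\|a\|^2.$$

Substituting this lower bound for $\|e\|^2$ into the first inequality proves the claim. □

**Definition 2.3.** An iteration for (1) is *globally linearly convergent* if, for every $b$, there are a solution $x^\star$ and constants $C$ and $\eta\in(0,1)$ such that

$$\|x^{(k)}-x^\star\|\le C\eta^k\|x^{(0)}-x^\star\|\quad\text{for all }x^{(0)}\text{ and }k.$$

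Every solution is fixed by both half steps of our iterations, so this property forces regularity.

As in [10, 11], a splitting is *admissible* if $D=\operatorname{diag}(A)$ and corresponding entries of $\mathfrak L$ and $\mathfrak U$ have nonnegative product. In that case $|\mathfrak L|+|\mathfrak U|=|A-D|$. The choice $D=\operatorname{diag}(A)$, $\mathfrak L=0$ is admissible. Unless admissibility is stated, $D$ may be any nonsingular diagonal matrix.

## 3. Convergence of the nonlinear DOS-like iterative method

We denote by $\Gamma$ the map $x^{(k)}\mapsto x^{(k+1)}$ defined by (2). Put

$$K=(D+\omega\mathfrak L)^{-1},\qquad M_1=I-\tau D^{-1}A,\qquad M_2=I-\omega KA,$$

so that $\Theta=\|M_2M_1\|_\infty$. Define

$$T=|M_2M_1|+|\tau M_2D^{-1}B|+|\omega KB|\big(|M_1|+|\tau D^{-1}B|\big).$$

**Theorem 3.1.** *If $\rho(T)<1$, then (2) is globally linearly convergent. For an admissible splitting with $0\le w_1\le1$ and $0<w_2\le1$, the inequality $\rho(T)<1$ holds in each of the following cases:*

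*(a) $A$ is row diagonally dominant, $\|B\|_\infty\le1$, and (3) holds;*

*(b) $\langle A\rangle-|B|$ is a nonsingular M-matrix.*

*Proof.* Let $y,y'$ be the images of $x,x'$ under the first half step. Then

$$y-y'=M_1(x-x')+\tau D^{-1}B(|x|-|x'|),$$
$$\Gamma(x)-\Gamma(x')=M_2(y-y')+\omega KB(|y|-|y'|).$$

Hence $|\Gamma(x)-\Gamma(x')|\le T|x-x'|$. If $\rho(T)<1$, there is at most one fixed point for each $b$. So $F$ is injective, Lemma 2.1 provides $x^\star$, and $|x^{(k)}-x^\star|\le T^k|x^{(0)}-x^\star|$.

In case (b) there are a positive vector $v$ and $\mu\in[0,1)$ with $(|\mathfrak L|+|\mathfrak U|+|B|)v\le\mu|D|v$. Put $T_1=|M_1|+\tau|D^{-1}B|$ and $T_2=|M_2|+\omega|KB|$. Then $T\le T_2T_1$ and $T_1v\le v$. With $\mu'=1-\omega+\omega\mu$ we have

$$\big((1-\omega)|D|+\omega|\mathfrak U|+\omega|B|\big)v\le\mu'|D|v-\omega|\mathfrak L|v\le\mu'(|D|-\omega|\mathfrak L|)v.$$

Since $M_2=K((1-\omega)D-\omega\mathfrak U)$ and $|K|\le(|D|-\omega|\mathfrak L|)^{-1}$, it follows that $T_2v\le\mu'v$. Thus $\rho(T)\le\mu'<1$.

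In case (a), the same computation with $B$ replaced by $0$, $v=\mathbf 1$ and $\mu=1$ gives $\|M_1\|_\infty,\|M_2\|_\infty\le1$. Therefore $\|T\|_\infty\le\Theta+2\varrho+\varrho^2$, which is less than $1$ by (3). □

Case (a) contains [11, Theorem 3.3], without its assumptions on solvability, on $\|A^{-1}\|_\infty$ and on the smoothing parameter. Applied to the pair $(A\mathcal D,\mathcal D)$, where $\mathcal D\le I$ is the positive diagonal scaling used there, it also contains [11, Theorem 3.4].

We now turn to exact conditions, under the following assumption.

**(S)** $\mathfrak L=0$, $B$ is diagonal, and $WD^{-1}AW^{-1}$ is symmetric for some positive diagonal matrix $W$.

The last requirement holds, for instance, when $A$ is symmetric and $D$ has positive diagonal. Let $\lambda_1^\pm\le\dots\le\lambda_n^\pm$ be the eigenvalues of $D^{-1}A\pm|D^{-1}B|$. Define

$$\Lambda=\bigcup_{j=1}^n[\lambda_j^-,\lambda_j^+],\qquad p(\lambda)=(1-\tau\lambda)(1-\omega\lambda),\qquad q=\max_{\lambda\in\Lambda}|p(\lambda)|.$$

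**Theorem 3.2.** *Assume (S), and consider the following statements.*

*(a) Iteration (2) is globally linearly convergent.*

*(b) The pair $(A,B)$ is regular, and $|p(\lambda_j^\pm)|<1$ for all $j$ and both signs.*

*(c) $q<1$.*

*Then (a) implies (b) for all real parameters. The three statements are equivalent if*

$$\tau\omega\le0\qquad\text{or}\qquad\sqrt2-1\le\tau/\omega\le\sqrt2+1. \tag{6}$$

*If $\tau\omega<0$ and $q<1$, then*

$$\max_{b,\;x^{(0)}}\ \limsup_{k\to\infty}\|x^{(k)}-x^\star\|^{1/k}=q. \tag{7}$$

The inequalities in (b) say that the linear DOS iteration, with diagonal matrix $I$, converges for the two matrices $D^{-1}A\pm|D^{-1}B|$. Formula (7) covers solutions with zero components, where $\Gamma$ need not be differentiable.

Multiplying (1) by $WD^{-1}$ and using $Wx$ as the unknown, we may assume that $D=I$ and $A$ is symmetric. We keep this normalization through Remark 3.5.

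By Weyl's monotonicity theorem, the $j$th eigenvalue of each $H_S$ lies in $[\lambda_j^-,\lambda_j^+]$. Every point of this interval is attained on the segment $A+s|B|$, $|s|\le1$. So by Lemma 2.1,

$$(A,B)\text{ is regular}\iff0\notin\Lambda. \tag{8}$$

We prove two lemmas about maps of the form

$$G(u)=Au-B\psi(u),\qquad\psi(u)=(\psi_1(u_1),\dots,\psi_n(u_n))^T, \tag{9}$$

where each $\psi_i$ is 1-Lipschitz and $\psi_i(0)=0$. Such a map satisfies (4). It is the gradient of

$$f(u)=\tfrac12u^TAu-\sum_ib_{ii}\int_0^{u_i}\psi_i(t)\,dt.$$

Put $\Gamma_G=(I-\omega G)\circ(I-\tau G)$. For $\psi(u)=|x^\star+u|-|x^\star|$ we have $G(u)=F(x^\star+u)$, and $\Gamma_G$ propagates the error of (2).

**Lemma 3.3.** *Let $\tau\omega<0$ and $q<\kappa\le1$. Suppose that $\kappa=1$ or that $\psi$ is positively homogeneous. Then there are $C$ and $\eta\in(0,1)$ with $\|\Gamma_G^k(u)\|\le C(\eta\kappa)^k\|u\|$ for all $u$ and $k$.*

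*Proof.* For $\theta\in[0,1]$, let $G_\theta=\nabla f_\theta$ be the map (9) with $\theta\psi$ in place of $\psi$. Put

$$g=\tfrac12\|\cdot\|^2-\tau f_\theta,\qquad h=\kappa^{-1}\big(\tfrac12\|\cdot\|^2-\omega f_\theta\big),\qquad\Psi_\theta=\nabla h\circ\nabla g.$$

Under either hypothesis, $\Gamma_G^k=\kappa^k\Psi_1^k$. For a point $x$, write

$$y=\nabla g(x),\qquad z=\nabla h(y),\qquad y'=\nabla g(z),\qquad z'=\nabla h(y').$$

*Step 1: a decreasing function.* Choose $\gamma\in(q,\kappa)$ and put $r=-\tau/\omega>0$. The quadratic $p$ is concave and $p(0)=1$. So the equation $p=-\gamma$ has real roots $\nu_1<\nu_2$, and $\Lambda\subset[\nu_1,\nu_2]$. These roots satisfy

$$\nu_1+\nu_2=\frac{\tau+\omega}{\tau\omega},\qquad\nu_1\nu_2=\frac{1+\gamma}{\tau\omega}.$$

The curvature bounds of $g$ are the two numbers $1-\tau\nu_i$, with sum $1+r$ and product $-\gamma r$. Those of $h$ are $(1-\omega\nu_i)/\kappa$, with sum $(1+r)/(r\kappa)$ and product $-\gamma/(r\kappa^2)$. Lemma 2.2 gives

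$$\begin{aligned}2(1+r)\,\delta_g(z,x)&\ge\|y'-y\|^2-\gamma r\|z-x\|^2,\\ 2(1+r)\,\delta_h(y',y)&\ge r\kappa\|z'-z\|^2-(\gamma/\kappa)\|y'-y\|^2.\end{aligned}$$

Define

$$V_\theta(x)=2(1+r)\big[x^Ty-g(x)-h(y)\big]+r\kappa\|z-x\|^2.$$

The bracket at $x$ minus the bracket at $z$ equals $\delta_g(z,x)+\delta_h(y',y)$. Adding the two inequalities and using $\gamma<\kappa$, we obtain

$$V_\theta(x)-V_\theta(z)\ge r(\kappa-\gamma)\|z-x\|^2. \tag{10}$$

*Step 2: an error bound.* Let $\mu_1,\mu_2$ be the roots of $p=\kappa$, with $\mu_1=0$ if $\kappa=1$. They are real, and they lie outside $\Lambda$ because $\kappa>q$.

Put $c=1-\tau\mu_1$. The two factors of $p(\mu_1)=\kappa$ have the same sign, and one of them is at least $1$ because $\tau\omega<0$. Thus $c>0$, and $c=1$ if $\kappa=1$. Under either hypothesis, $G_\theta(cx)=cG_\theta(x)$.

By (4) there are symmetric matrices $H,H'$ with spectra in $\Lambda$ such that

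$$G_\theta(x)=Hx,\qquad G_\theta(y)-G_\theta(cx)=H'(y-cx).$$

With $e=(H-\mu_1I)x$ this gives $y=cx-\tau e$ and $G_\theta(y)=c\mu_1x+ce-\tau H'e$. Now use $\kappa z=y-\omega G_\theta(y)$, $c(1-\omega\mu_1)=\kappa$ and $\tau+\omega c=\tau\omega\mu_2$. The result is

$$\kappa(z-x)=\tau\omega\,(H'-\mu_2I)(H-\mu_1I)x.$$

Hence $\|z-x\|\ge\kappa^{-1}|\tau\omega|\operatorname{dist}(\mu_1,\Lambda)\operatorname{dist}(\mu_2,\Lambda)\|x\|$. Together with (10), this yields a constant $c_0>0$, independent of $\theta$ and $x$, such that

$$V_\theta(x)-V_\theta(\Psi_\theta(x))\ge c_0\|x\|^2. \tag{11}$$

*Step 3: positivity.* The maps $G_\theta$ are uniformly Lipschitz and vanish at $0$. Moreover,

$$\|G_\theta(u)-G_{\theta'}(u)\|\le|\theta-\theta'|\,\|B\|\,\|u\|,\qquad f_\theta(u)=\int_0^1u^TG_\theta(su)\,ds.$$

So $y$ and $z$ are $O(\|x\|)$, and they change by $O(|\theta-\theta'|\,\|x\|)$ when $\theta$ is replaced by $\theta'$. Consequently there is $C_0>c_0$ with

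$$|V_\theta(x)|\le C_0\|x\|^2,\qquad|V_\theta(x)-V_{\theta'}(x)|\le C_0|\theta-\theta'|\,\|x\|^2. \tag{12}$$

The map $\Psi_0=p(A)/\kappa$ is linear, with spectral radius at most $q/\kappa<1$. Along its orbits $V_0$ decreases to $0$, so $V_0\ge0$ everywhere.

Whenever $V_\theta\ge0$ everywhere, (11) gives $V_\theta(x)\ge c_0\|x\|^2$. Then (12) gives $V_{\theta'}\ge0$ for $|\theta'-\theta|\le c_0/C_0$. After finitely many such steps we reach $\theta=1$. Therefore

$$c_0\|x\|^2\le V_1(x)\le C_0\|x\|^2,\qquad V_1(\Psi_1(x))\le(1-c_0/C_0)V_1(x).$$

The lemma follows with $C=\sqrt{C_0/c_0}$ and $\eta=\sqrt{1-c_0/C_0}$. □

**Lemma 3.4.** *Let $\sqrt2-1\le\tau/\omega\le\sqrt2+1$ and $q<1$. Then there are $C$ and $\eta\in(0,1)$ with $\|\Gamma_G^k(u)\|\le C\eta^k\|u\|$ for all $u$ and $k$.*

*Proof.* Multiplying $G$ by a nonzero constant and dividing both steps by it does not change $\Gamma_G$ or $q$. We may thus assume $1/\tau+1/\omega=1$. The two steps are then $1+s$ and $1+r$, where $rs=1$ and $1\le r\le1+\sqrt2$. Since $p<1$ on $\Lambda$, we have $\Lambda\subset(0,1)$ and $f\in\mathcal C(0,1)$.

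Consider a short step followed by a long one:

$$u_1=u_0-(1+s)a_0,\qquad u_2=u_1-(1+r)a_1,\qquad a_i=G(u_i).$$

Put $e_i=u_i-a_i$ and $\phi_i=f(u_i)-\frac12\|a_i\|^2$. The left inequality in (5) is equivalent to

$$\phi_i-\phi_j\ge a_j^T(e_i-e_j).$$

Apply it to the points $u_0$, $u_1$ and $0$, and set $d=e_0-e_1=a_1+sa_0$. We obtain

$$0\le\phi_i\le a_i^Te_i,\qquad a_1^Td\le\phi_0-\phi_1\le a_0^Td.$$

Expanding $u_0=e_0+a_0$, $u_1=e_0-sa_0=e_1+a_1$ and $u_2=e_1-ra_1$ gives

$$\|u_0\|^2-\|u_2\|^2=(r^2-1)(sa_0-a_1)^Td+2(1+s)a_0^Te_0+2(1+r)a_1^Te_1.$$

The first term on the right is at least

$$-(r^2-1)(1-s)(\phi_0-\phi_1)\ge-(r-1)^2(1+s)\phi_0\ge-2(1+s)a_0^Te_0.$$

By (4), $a_1^Te_1\ge m\|u_1\|^2$ with $m=\min_{\lambda\in\Lambda}\lambda(1-\lambda)>0$, and $\|u_2\|\le r\|u_1\|$. Hence

$$\big(1+2(1+r)m/r^2\big)\|u_2\|^2\le\|u_0\|^2.$$

If the short step comes first in (2), this proves the lemma. Otherwise we apply it to the half iterates and use the Lipschitz continuity of each half step. □

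*Proof of Theorem 3.2.* (a)⇒(b). Regularity was noted after Definition 2.3. Let $\lambda=\lambda_j^\pm$, with eigenvector $v$. We have $A\pm|B|=H_S$ for some $S$ with diagonal entries $\pm1$. Choose $b$ so that $x^\star=S\mathbf 1$, and start at $x^\star+\varepsilon v$. For fixed $k$ and small $\varepsilon$, the first $2k$ half iterates stay in the open orthant of $x^\star$. Thus

$$x^{(k)}-x^\star=\varepsilon\,p(\lambda)^kv. \tag{13}$$

It follows that $|p(\lambda)|^k\le C\eta^k$ for every $k$, so $|p(\lambda)|<1$.

(b)⇒(c), under (6). We claim that the set $\{|p|<1\}$ meets each of the half-lines $\lambda>0$ and $\lambda<0$ in an interval, possibly empty.

- If $\tau\omega=0$, then $p$ is affine.
- If $\tau\omega<0$, the set is the interval $\{p>-1\}$ with the interval $\{p\ge1\}$ removed, and the latter contains $0$.
- In the remaining case $\min p=-(\tau-\omega)^2/(4\tau\omega)>-1$, so the set is the interval $\{p<1\}$.

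By (8), the endpoints $\lambda_j^-$ and $\lambda_j^+$ lie on the same half-line. Hence $|p|<1$ between them.

(c)⇒(a), under (6). Since $p(0)=1$, we have $0\notin\Lambda$, so $x^\star$ exists by (8). If $\tau\omega=0$, then $\Gamma(x)-x^\star=p(H_S)(x-x^\star)$ for some $S\in\mathcal S$, and $\|p(H_S)\|\le q$. Otherwise apply Lemma 3.3 with $\kappa=1$, or Lemma 3.4, to $G(u)=F(x^\star+u)$.

It remains to prove (7). The iterates and half iterates converge to $x^\star$. Near $u=0$, the map $|x^\star+u|-|x^\star|$ agrees with the positively homogeneous map

$$\psi_i(t)=\begin{cases}\operatorname{sign}(x_i^\star)\,t,&x_i^\star\ne0,\\ |t|,&x_i^\star=0.\end{cases}$$

A tail of the error sequence is therefore an orbit of $\Gamma_G$ for this $\psi$. By Lemma 3.3, the upper limit in (7) is at most $\kappa$ for every $\kappa\in(q,1]$, and hence at most $q$.

Finally, $p\ge1$ at its vertex, so the vertex is not in $\Lambda$. Thus $p$ is monotone on each $[\lambda_j^-,\lambda_j^+]$, and $q=|p(\lambda)|$ for an endpoint $\lambda$. As $q<1$, one small $\varepsilon\neq0$ makes (13) valid for all $k$. So the value $q$ is attained. □

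**Remark 3.5.** For almost all parameters, (b) is necessary even for convergence without a rate. Suppose that $I-\tau H_S$ and $I-\omega H_S$ are nonsingular for all $S$ with diagonal entries $\pm1$. This excludes only finitely many lines in the $(w_1,w_2)$-plane. Let the pair be regular, and take $\lambda,v,x^\star$ as in (13) with $|p(\lambda)|\ge1$.

If $|p(\lambda)|=1$, then (13) gives a nonconvergent orbit. If $|p(\lambda)|>1$, every orbit converging to $x^\star$ must enter the hyperplane $v^T(x-x^\star)=0$. The finitely many affine pieces of $\Gamma$ are invertible, so preimages of null sets are null. Hence almost no initial vector leads to $x^\star$.

For indefinite problems the restriction (6) disappears. Suppose that $0\notin\Lambda$ and that $\Lambda$ contains numbers of both signs. Let $-\ell_2\le-\ell_1<0<m_1\le m_2$ be the extreme points of its negative and positive parts. Put

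$$\underline\chi(s)=\min\{\ell_1(\ell_1+s),\,m_1(m_1-s)\},\qquad\overline\chi(s)=\max\{\ell_2(\ell_2+s),\,m_2(m_2-s)\}.$$

**Corollary 3.6.** *Assume (S), let $(A,B)$ be regular, and let $\Lambda$ contain numbers of both signs. For real $w_1,w_2$, iteration (2) is globally linearly convergent if and only if*

$$t:=-\tau\omega>0,\qquad-\ell_1<s:=\frac1\tau+\frac1\omega<m_1,\qquad t\,\overline\chi(s)<2.$$

*The smallest worst-case factor (7) is*

$$q_{\rm opt}=\frac{\overline\chi(s_*)-\ell_1m_1}{\overline\chi(s_*)+\ell_1m_1},\qquad s_*=m_1-\ell_1.$$

*It is attained when $1-w_1$ and $w_2$ are the two roots of $\xi^2+t_*s_*\xi-t_*=0$, where $t_*=2/(\overline\chi(s_*)+\ell_1m_1)$.*

*Proof.* If $\tau\omega\ge0$, then $p\ge1$ on one of the two half-lines, and (b) of Theorem 3.2 fails.

If $t>0$, then $p(\lambda)=1-t\lambda(\lambda-s)$. The product $\lambda(\lambda-s)$ is positive on $\Lambda$ exactly when $-\ell_1<s<m_1$. Its minimum and maximum on $\Lambda$ are then $\underline\chi(s)$ and $\overline\chi(s)$. Theorem 3.2 now gives the stated domain.

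For fixed $s$, the least value of $q$ is $(\overline\chi-\underline\chi)/(\overline\chi+\underline\chi)$, attained at $t=2/(\overline\chi+\underline\chi)$. For $s\le s_*$ we have $\underline\chi=\ell_1(\ell_1+s)$, and dividing either entry of $\overline\chi$ by it gives a nonincreasing function of $s$. Symmetrically, $\overline\chi/\underline\chi$ is nondecreasing for $s\ge s_*$. So $s_*$ is optimal, and $\underline\chi(s_*)=\ell_1m_1$. Finally, $\tau+\omega=-ts$ and $\tau\omega=-t$. □

We next drop symmetry. Write $A=\Delta+L+U$, with $\Delta$, $L$, $U$ its diagonal, strictly lower and strictly upper triangular parts. Take any positive diagonal $D$, and put

$$\mathfrak L=L-U^T,\qquad N=D+\omega\mathfrak L.$$

Consider the iteration

$$N^T\big(x^{(k+\frac12)}-x^{(k)}\big)=\omega F(x^{(k)}),\qquad N\big(x^{(k+1)}-x^{(k+\frac12)}\big)=-\omega F(x^{(k+\frac12)}). \tag{14}$$

This is (2) with $w_1=1+w_2$, except that the first half step uses the triangular matrix $N^T$ in place of $D$. For symmetric $A$ the two iterations coincide. We require $\omega>0$ and

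$$D+\omega(\Delta+L+L^T-|B|)\succ0,\qquad D-\omega(\Delta+U+U^T+|B|)\succ0. \tag{15}$$

For diagonal $B$, these conditions hold for all small $\omega>0$. Adding them shows that $Q=(N+N^T)/2\succ0$. Put

$$\|u\|_Q=\|Q^{1/2}u\|,\qquad\|u\|_*=\|Q^{-1/2}u\|,\qquad\sigma=\min_{S\in\mathcal S}\sigma_{\min}(Q^{-1/2}H_SQ^{-1/2}).$$

**Theorem 3.7.** *Let $A$ be arbitrary, let $B$ be diagonal, and let $\omega>0$ satisfy (15). Then (14) is globally linearly convergent if and only if $(A,B)$ is regular. In that case $\sigma>0$, and for $k\ge1$,*

$$\|F(x^{(k)})\|_*\le2\Big(1+\frac{\omega^2\sigma^2}4\Big)^{\frac12-k}\|F(x^{(0)})\|_*.$$

*Proof.* Only sufficiency needs proof, and Lemma 2.1 gives $\sigma>0$. Put

$$u_j=x^{(j/2)},\qquad d_j=u_{j+1}-u_j,\qquad\epsilon_j=(-1)^j.$$

Let $N_j=N^T$ for even $j$ and $N_j=N$ for odd $j$. Then $N_jd_j=\epsilon_j\omega F(u_j)$.

The key fact is that $N-N^T=\omega(A-A^T)$. Indeed,

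$$N^T+\omega A=D+\omega(\Delta+L+L^T),\qquad N-\omega A=D-\omega(\Delta+U+U^T),$$

and both matrices are symmetric. So $u\mapsto N_ju+\epsilon_j\omega F(u)$ is the gradient of a function $g_j$ with $g_j(0)=0$, and $g_j$ is convex by (15). We have

$$g_{j+2}=g_j,\qquad g_j(u)+g_{j+1}(u)=u^TNu=\|u\|_Q^2,\qquad\nabla g_j(u_j)=N_ju_{j+1}.$$

In particular $g_j(Q^{-1/2}\,\cdot)\in\mathcal C(0,2)$, so (5) gives

$$\tfrac14\|\nabla g_j(u)-\nabla g_j(v)\|_*^2\le\delta_{g_j}(u,v)\le\|u-v\|_Q^2. \tag{16}$$

Define

$$\Phi_j=\delta_{g_j}(u_{j+1},u_j)=u_j^TN_ju_{j+1}-g_j(u_j)-g_{j+1}(u_{j+1}).$$

We have $\nabla g_j(u_{j+1})-\nabla g_j(u_j)=\epsilon_j\omega F(u_{j+1})$. Also $\|d_j\|_Q^2=d_j^TN_jd_j\le\|d_j\|_Q\|N_jd_j\|_*$. Hence (16) implies

$$\frac{\omega^2}4\|F(u_{j+1})\|_*^2\le\Phi_j\le\|d_j\|_Q^2\le\omega^2\|F(u_j)\|_*^2. \tag{17}$$

Since $N_{j+1}=N_j^T$, the second expression for $\Phi_j$ gives $\Phi_j-\Phi_{j+1}=\delta_{g_j}(u_{j+2},u_j)$. By (4), for some $S\in\mathcal S$,

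$$\begin{aligned}\nabla g_j(u_{j+2})-\nabla g_j(u_j)&=N_jd_{j+2}+N_{j+1}d_{j+1}+(N_j-N_{j+1})d_{j+1}\\&=\epsilon_j\omega\big[F(u_{j+2})-F(u_{j+1})-(A-A^T)d_{j+1}\big]\\&=\epsilon_j\omega H_S^Td_{j+1}.\end{aligned}$$

Therefore (16) and (17) yield

$$\Phi_j-\Phi_{j+1}\ge\frac{\omega^2\sigma^2}4\|d_{j+1}\|_Q^2\ge\frac{\omega^2\sigma^2}4\Phi_{j+1}.$$

Iterating this inequality and applying (17) at $j=0$ and $j=2k-1$ proves the residual bound. By (4), $\|F(x)\|_*$ is bounded above and below by positive multiples of $\|x-x^\star\|$. Global linear convergence follows. □

As in the H-matrix theorem of [11], we may instead keep the method and transform the equation.

**Corollary 3.8.** *Let $(A,B)$ be any regular pair. Then (1) is equivalent to an explicit equation of the same form, of order at most $4n$, for which the unmodified iteration (2), with an admissible splitting and $w_1=w_2=1$, converges linearly from every initial vector. If $B$ is diagonal, order $2n$ suffices.*

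*Proof.* If $B$ is not diagonal, first replace (1) by the equations $v-|x|=0$ and $Ax-Bv=b$. This system of order $2n$ is regular, and its absolute value term has the diagonal coefficient $\operatorname{diag}(I,0)$.

For diagonal $B$, choose $\omega>0$ satisfying (15) and consider

$$N(x-y)+\omega F(y)=0,\qquad N^T(y-x)-\omega F(x)=0.$$

List the components of $y$ and the equations of the second block in reverse order. Both diagonal blocks of the coefficient matrix are then lower triangular with positive diagonal. Assign their strictly lower triangular parts to $\mathfrak L$ and all other off-diagonal entries to $\mathfrak U$. This splitting is admissible. With $w_1=w_2=1$, iteration (2) becomes

$$Nx^{(k+1)}=Ny^{(k)}-\omega F(y^{(k)}),\qquad N^Ty^{(k+1)}=N^Tx^{(k)}+\omega F(x^{(k)}).$$

These are two interlaced runs of the half steps of (14). By Theorem 3.7 they converge linearly to $(x^\star,x^\star)$. Every solution of the enlarged system is a fixed point, so this solution is the only one. □

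## 4. Numerical examples

The following examples are evaluated exactly; we report no timings. In all of them $B=I$ and $D=\operatorname{diag}(A)$, and in the first three $\mathfrak L=0$.

**Example 4.1.** Let $A=\begin{pmatrix}1&3\\3&1\end{pmatrix}$. This matrix is indefinite and is not an H-matrix. Here $\Lambda=[-3,-1]\cup[3,5]$. By Corollary 3.6, the domain of global linear convergence is exactly

$$-1<s<3,\qquad0<t<\frac2{\max\{9+3s,\;25-5s\}}.$$

It contains no point of the square $0\le w_1\le1$, $0<w_2\le1$. The optimal factor $2/3$ is attained at

$$w_1=\frac{10+\sqrt{10}}9,\qquad w_2=\frac{\sqrt{10}-1}9.$$

**Example 4.2.** Take the matrix of [11, Example 4.1], namely $A=\operatorname{tridiag}(-1.5I,R,-0.5I)+4I$ with $R=\operatorname{tridiag}(-1.5,4,-0.5)\in\mathbb R^{m\times m}$. It is not symmetric, but (S) holds. We have $\lambda_1^->0$ and

$$\lambda_n^+=\frac18\Big(9+2\sqrt3\cos\frac\pi{m+1}\Big)<1.56.$$

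For positive steps satisfying (6), global linear convergence is equivalent to $1/\tau+1/\omega>\lambda_n^+$. For instance, $(w_1,w_2)=(-1,0.9)$ works for every $m$, although the first half step is unstable on its own.

**Example 4.3.** Restriction (6) cannot simply be deleted from Theorem 3.2. Consider $2x-|x|=-27$ with $w_1=-1$ and $w_2=3/8$, so that $\tau/\omega=16/3$. Then $\Lambda=[1/2,3/2]$ and $q=7/8$. The solution is $-9$, but the half steps run through the cycle

$$-1\to-25\to-16\to5\to-1.$$

**Example 4.4.** Let

$$A=\begin{pmatrix}1&1/2&0\\0&1&1/2\\1/2&0&1\end{pmatrix}.$$

Since $\det(A-S)=\prod_i(1-s_{ii})+1/8>0$ for $S\in\mathcal S$, the pair is regular. However, $\rho(A^{-1})=2/\sqrt3>1$, the matrix $\langle A\rangle-I$ has zero diagonal, and $A+A^T-2I$ is indefinite. So the hypotheses quoted from [4, 5, 7, 8, 11] all fail. Theorem 3.7 applies for every $0<w_2<2/(4+\sqrt2)$.

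## 5. Conclusion

We have weakened the convergence hypothesis of the nonlinear DOS-like iteration. Under (S) and (6), we have replaced it by a necessary and sufficient condition involving two spectra. For indefinite problems satisfying (S), the convergence domain, the worst-case asymptotic factor and optimal parameters are explicit. For general $A$, unique solvability for every right-hand side suffices, provided that one uses a small enough step and either changes the first half step (for diagonal $B$) or enlarges the system.

Two questions remain open here. We have no exact criterion for (2) when $\mathfrak L\ne0$. For steps of equal sign, we do not know the largest ratio up to which $q<1$ guarantees convergence; Theorem 3.2 and Example 4.3 place it between $1+\sqrt2$ and $16/3$.
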